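\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathcal E}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\kb}[1]{|#1\rangle\langle#1|}
\newcommand{\ev}[2]{\langle#1|#2|#1\rangle}
\allowdisplaybreaks[1]
\title{\textbf{Quantum convex splitting and the Nussbaum--Szko\l a spectrum:\\ one-shot bounds with universal constants}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How precisely does the spectrum of one quantum pair fix the number of positions needed to hide it? Let $K_\varepsilon$ be the least number of positions at which convex splitting of $\rho_{AB}$ against a background $\tau_A$ has trace-distance error at most $\varepsilon$, where $\supp\rho_A\subseteq\supp\tau_A$. We prove that, on average over $\varepsilon\in(0,1)$, the number $\log_2K_\varepsilon$ is within a universal constant of the upper $\varepsilon$-quantile of the Nussbaum--Szko\l a log-likelihood ratio. This one-shot statement is two-sided, has no slack parameter, and covers entangled states on separable Hilbert spaces. In particular, the average of $\log_2K_\varepsilon$ equals $D(\rho_{AB}\Vert\tau_A\otimes\rho_B)$ up to a universal constant. For tensor products of pairs that need not be identical, with finite third moments and positive total variance, we obtain a Berry--Esseen theorem for the error with a universal constant. The second-order expansion of $\log_2K_\varepsilon$ for $n$ copies of such a pair therefore has a bounded remainder, which answers a question of Wilde. The $\log_2n$ loss in his finite-alphabet achievability bounds for private communication and key distillation also disappears.
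\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and motivation}
A system $A$, correlated with a reference $B$, is placed at a random one of $K$ positions. Every other position is filled with a background state $\tau_A$. How large must $K$ be before no measurement can tell, except with advantage $\varepsilon$, that the correlated system is there? The convex-split lemma of Anshu, Devabathini, and Jain~\cite{ADJ} gave the first answer. When $A$ is classical the problem reduces to soft covering, whose second-order rate was found by Shen, Gao, and Cheng~\cite{SGC}. For quantum $A$, Cheng and Gao gave upper and lower bounds on $K$ through hypothesis testing~\cite{CG}.

Wilde removed the dimension factor from the upper bound~\cite[Theorem~3.1]{W}. Writing $\delta(K)$ for the observer's best advantage, he proved
\begin{equation}\label{eq:wilde}
 \delta(K)\le\int_0^1G^{1/(1+4Kt^2)}\,dt .
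\end{equation}
Here $G^\eta$ is the largest probability of accepting $\rho_{AB}$ for a test that accepts every state $\tau_A\otimes\sigma_B$ with probability at most $\eta$. Shteyner, Gangwar, and Gour then bounded $\delta(K)$ by a smooth measured collision divergence~\cite{SGG}, using the smoothing of Regula and Tomamichel~\cite{RT}. Cheng, Gao, Li, and Qiu determined the error and strong converse exponents~\cite{CGLQ}. For binary testing itself, Grootveld and Wilde found the third-order term for finite-dimensional tensor powers~\cite{GW}, matching a converse of Cheng and Liu~\cite{CL}.

At fixed error, the upper and lower bounds on $\log_2K$ that result from this work can be arbitrarily far apart. For $n$ copies they place the third-order term between $-\frac12\log_2n$ and $+\frac12\log_2n$. The upper value is from~\cite[Appendix~C]{W}, and the lower one follows by inserting~\cite{GW} into the converse of~\cite{CG}. Wilde closed this gap for classical distributions~\cite[Theorem~D.1]{W}. For noncommuting states he left open both the removal of the half-logarithm and a matching converse~\cite[Section~7.2]{W}.

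We resolve both by proving results that need neither identical copies nor a bound on the dimension. The direct part accounts for the probability that the observer's test fires when nothing is hidden. That probability is an operator on $B$, and we offset it with a reference operator chosen by a fixed-point argument. The converse uses two binary tests, one on $AB$ and one on the complement of $B$ in a purification.

\subsection{Summary of results}
Assume $\supp\rho_A\subseteq\supp\tau_A$, and let $\log$ denote $\log_2$. Let $Z$ be the Nussbaum--Szko\l a log-likelihood ratio of $\rho_{AB}$ against $\tau_A\otimes\rho_B$, defined in Section~\ref{sec:prelim}, and set
\begin{equation}\label{eq:quantiles}
 K_\varepsilon\coloneqq\min\{K\in\mathbb N:\delta(K)\le\varepsilon\},\qquad
 z_\varepsilon\coloneqq\min\{z:\Pr\{Z>z\}\le\varepsilon\}.
\end{equation}
Throughout, $C$ denotes a universal constant whose value may change between occurrences. Our main result, Theorem~\ref{thm:oneshot}, states that on separable Hilbert spaces
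\begin{equation}\label{eq:intro-main}
 \int_0^1\bigl|\log K_\varepsilon-z_\varepsilon\bigr|\,d\varepsilon\le C .
\end{equation}
Since $\E Z=D(\rho_{AB}\Vert\tau_A\otimes\rho_B)$, the relative entropy is the average number of random bits needed to hide a single copy, up to $C$ bits. The average in \eqref{eq:intro-main} cannot be replaced by a supremum. For a copied fair bit with uniform background, $Z=1$ with certainty while $K_\varepsilon\to\infty$ as $\varepsilon\to0$.

A bound at every $K$ holds as soon as the pair and the background factor into two parts. Let $Z_1,Z_2$ be the log-likelihood ratios of the parts, and let $Q(Z_i)$ be the largest probability that $Z_i$ gives to a unit interval. Theorem~\ref{thm:product} states that
\begin{equation}\label{eq:intro-product}
 \sup_K\bigl|\delta(K)-\Pr\{Z>\log K\}\bigr|\le C\bigl(Q(Z_1)+Q(Z_2)\bigr).
\end{equation}
Corollary~\ref{cor:be} deduces a Berry--Esseen theorem for products of nonidentical pairs. For $n$ copies of one pair whose ratio has mean $D$, variance $V>0$, and finite third moment, it gives, at fixed $\varepsilon\in(0,1)$,
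\begin{equation}\label{eq:intro-third}
 \log K_\varepsilon=nD+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+O(1),
\end{equation}
where $\Phi$ is the standard normal distribution function. Theorem~\ref{thm:rate} applies these estimates to remove the term $-\log n$ from the coding bound of~\cite[Theorem~6.1]{W}, under the same hypotheses.

No evaluation of \eqref{eq:wilde} can give the direct part of \eqref{eq:intro-main} or \eqref{eq:intro-third}. Take $B$ trivial and $A$ finite-dimensional. The integral in \eqref{eq:wilde} is at least $G^{1/(1+4K)}$, so it is at most $\varepsilon$ only if $\log(1+4K)$ is at least the hypothesis-testing relative entropy $D_H^{1-\varepsilon}(\rho^{\otimes n}\Vert\tau^{\otimes n})$. This exceeds \eqref{eq:intro-third} by $\frac12\log n-O(1)$~\cite[Theorem~2.1]{GW}. We have not optimized our constants, however, and \eqref{eq:wilde} can be numerically better in small examples.

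\subsection{Paper organization}
Section~\ref{sec:prelim} introduces the tail operators used in both directions. Sections~\ref{sec:direct} and~\ref{sec:converse} bound $\delta(K)$ from above and below, and Section~\ref{sec:laws} combines the bounds. Section~\ref{sec:rates} treats private messages and secret keys. We argue in finite dimensions, and Appendix~\ref{sec:separable} extends Sections~\ref{sec:laws} and~\ref{sec:rates} to separable spaces.

\section{The hidden pair and its tail operators}\label{sec:prelim}
\subsection{The covering error and the log-likelihood ratio}
We assume $\supp\rho_A\subseteq\supp\tau_A$ throughout. Restricting $A$ and $B$ to the supports of $\tau_A$ and $\rho_B$ makes $\sigma\coloneqq\tau_A\otimes\rho_B$ strictly positive. With $\rho\coloneqq\rho_{AB}$, define
\begin{equation}
 \omega^i\coloneqq\rho_{A_iB}\otimes\bigotimes_{j\ne i}\tau_{A_j},\qquad
 \omega^0\coloneqq\tau_A^{\otimes K}\otimes\rho_B,\qquad
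 \delta(K)\coloneqq\frac12\norm{\frac1K\sum_{i=1}^K\omega^i-\omega^0}_1 .
\end{equation}
The error $\delta(K)$ is nonincreasing, by convexity of the trace norm: a uniform position among $K+1$ is a uniform position within a random subset of size $K$. We write $\Av(X)\coloneqq\Tr_A[\tau_A^{1/2}X\tau_A^{1/2}]$ for the background average, a positive unital map from operators on $AB$ to operators on $B$. Identity factors are implicit.

Let $\alpha=\sum_ir_i\kb{u_i}$ be a state and let $\beta=\sum_js_j\kb{v_j}>0$ have any trace. The Nussbaum--Szko\l a log-likelihood ratio $Z_{\alpha|\beta}$ takes the value $\log(r_i/s_j)$ with probability $r_i|\langle u_i|v_j\rangle|^2$~\cite{NS}. Tensor products give sums of independent ratios. We set $Z\coloneqq Z_{\rho|\sigma}$. Its mean is $D(\rho\Vert\sigma)$, its variance is the relative entropy variance, and $\E2^{-Z}\le1$.

\subsection{Two ways to compare distributions}
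For real random variables define the Wasserstein distance and the concentration function,
\begin{equation}
 \mathcal W(U,U')\coloneqq\int_{\mathbb R}|\Pr\{U<u\}-\Pr\{U'<u\}|\,du,\qquad
 Q(U)\coloneqq\sup_u\Pr\{u\le U\le u+1\}.
\end{equation}
The first equals the minimum of $\E|U-U'|$ over couplings. An interval of length $L$ has probability at most $(1+L)Q(U)$. Hence, for $\Theta$ independent of $U$, we have $Q(U+\Theta)\le Q(U)$ and
\begin{equation}\label{eq:smooth}
 \mathcal W(U+\Theta,U)\le\E|\Theta|,\qquad
 |\Pr\{U+\Theta<u\}-\Pr\{U<u\}|\le(1+\E|\Theta|)\,Q(U).
\end{equation}
We reserve $\Lambda$ and $\Xi$ for variables, independent of each other and of everything else, with
\begin{equation}
 \Pr\{\Lambda>y\}=(1+2^y)^{-1},\qquad\Pr\{\Xi>y\}=(1+2^y)^{-1/2}.
\end{equation}
Both have finite absolute mean.

\subsection{Tail operators}
A \emph{weighted family} consists of finitely many vectors $w_x$ with $\sum_x\norm{w_x}^2=1$, weights $c_x>0$, and a sign $a\in\{+1,-1\}$. Its total state and its \emph{tail operators} are
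\begin{equation}
 \theta\coloneqq\sum_x\kb{w_x},\qquad M(c)\coloneqq\sum_{x:\,c_x\le c}\kb{w_x}.
\end{equation}
Draw $x$ with probability $\norm{w_x}^2$ and measure $\theta$ in the state $w_x/\norm{w_x}$. If the outcome is $m$, call $U\coloneqq\log(c_x^am)$ the \emph{score}. Our bounds take the form
\begin{equation}\label{eq:Psi}
 \Psi(u)\coloneqq\sum_x\ev{w_x}{\bigl(I+2^{-u}c_x^aM(c_x)\bigr)^{-1/2}},
\end{equation}
an increasing function of $u$. The product of two families with the same sign has vectors $w_x\otimes w'_y$ and weights $c_xc'_y$. Its score is the independent sum $U_1+U_2$ of their scores.

\begin{lemma}[Tail operators and the score]\label{lem:tail}
Every weighted family satisfies
\begin{equation}\label{eq:tail-L1}
 \int_{\mathbb R}|\Psi(u)-\Pr\{U<u\}|\,du\le C .
\end{equation}
A product of two families satisfies, for every $u$,
\begin{equation}\label{eq:tail-sup}
 \Psi(u)\le\Pr\{U<u\}+C\bigl(Q(U_1)+Q(U_2)\bigr).
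\end{equation}
\end{lemma}
\begin{proof}
Define $\widetilde U$ as we defined $U$, but measure $M(c_x)$ in place of $\theta$. It is finite because $\kb{w_x}\le M(c_x)$, and $\Psi(u)=\Pr\{\widetilde U-\Xi<u\}$.

\emph{The integrated bound.}
By the definition of $\Lambda$,
\[
 \Pr\{\widetilde U-\Lambda<u\}-\Pr\{U-\Lambda<u\}
 =\sum_x\ev{w_x}{(I+2^{-u}c_x^aM(c_x))^{-1}-(I+2^{-u}c_x^a\theta)^{-1}} .
\]
Every term is nonnegative since $M(c_x)\le\theta$. Substituting $y=2^uc_x^{-a}$ in each term gives
\begin{equation}\label{eq:W-resolvent}
 \mathcal W(\widetilde U-\Lambda,U-\Lambda)
 =\frac1{\ln2}\int_0^\infty\sum_x\ev{w_x}{(y+M(c_x))^{-1}-(y+\theta)^{-1}}\,dy .
\end{equation}
Number the vectors in order of nondecreasing weight, and let $M_x$ be the sum of the first $x$ operators $\kb{w_1},\kb{w_2},\ldots$. Then $M_x\le M(c_x)$, and the rank-one determinant formula gives
\[
 \ev{w_x}{(y+M(c_x))^{-1}}\le\ev{w_x}{(y+M_x)^{-1}}
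 =1-\frac{\det(y+M_{x-1})}{\det(y+M_x)}\le\ln\frac{\det(y+M_x)}{\det(y+M_{x-1})}.
\]
The sum over $x$ telescopes, so the integrand in \eqref{eq:W-resolvent} is at most $\Tr[\ln(I+\theta/y)-\theta(y+\theta)^{-1}]$. This is the derivative of $y\Tr\ln(I+\theta/y)$, and its integral is $\Tr\theta=1$. By \eqref{eq:smooth},
\begin{equation}\label{eq:W-score}
 \mathcal W(\widetilde U,U)\le1/\ln2+2\E|\Lambda| .
\end{equation}
Adding $\E|\Xi|$ proves \eqref{eq:tail-L1}.

\emph{The pointwise bound.}
The tail operators of a product and of its factors obey $M(c_xc'_y)\ge M^{(1)}(c_x)\otimes M^{(2)}(c'_y)$, because each term on the right also occurs on the left. Since $t\mapsto t^{-1/2}$ reverses the operator order,
\[
 \Psi(u)\le\Pr\{\widetilde U_1+\widetilde U_2-\Xi<u\}
\]
with independent $\widetilde U_1,\widetilde U_2$. Use \eqref{eq:W-score} to form two independent pairs $(U_i,\widetilde U_i)$ in which $\Theta_i\coloneqq|\widetilde U_i-U_i|$ has mean at most $C$. On the event above, either $U=U_1+U_2$ is less than $u$, or $U$ lies in one of the intervals
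\[
 [u,u+3\Theta_1],\qquad[u,u+3\Theta_2],\qquad[u,u+3|\Xi|].
\]
Conditioning on $(U_1,\Theta_1)$ bounds the probability of the first by $(1+3\E\Theta_1)Q(U_2)$. The second is symmetric, and the third has probability at most $(1+3\E|\Xi|)Q(U_1)$.
\end{proof}

\section{A tail-operator bound for convex splitting}\label{sec:direct}
Write $\rho=\sum_ir_i\kb{u_i}$ with $r_i>0$, and $\tau_A=\sum_jt_j\kb j$. The \emph{covering family} lives on $B$. It has sign $a=+1$, labels $x=(i,j)$, and
\begin{equation}\label{eq:cover-family}
 w_x\coloneqq\sqrt{r_i}\,(\langle j|\otimes I_B)|u_i\rangle,\qquad c_x\coloneqq t_j/r_i .
\end{equation}
Its total state is $\rho_B$, and its score has the distribution of $-Z$.

\begin{theorem}[Direct bound]\label{thm:direct}
For finite-dimensional states with $\supp\rho_A\subseteq\supp\tau_A$ and every integer $K\ge1$, the family \eqref{eq:cover-family} satisfies
\begin{equation}\label{eq:direct}
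 \delta(K)\le\sum_x\ev{w_x}{\bigl(I+\tfrac18Kc_xM(c_x)\bigr)^{-1/2}}=\Psi(3-\log K).
\end{equation}
\end{theorem}

For classical states the right side is $\E[(1+\frac18K2^{-Z}q_B(Z))^{-1/2}]$, where $q_b(t)\coloneqq\Pr\{Z\ge t\mid B=b\}$. The likelihood threshold is thus lowered by a conditional tail probability. A cutoff of this kind drives the classical proof in~\cite[Appendix~D]{W}, and such tails occur as width functions in classical channel simulation~\cite{GF}. The tail operators play their role when one cannot condition on $B$.

\subsection{Retaining the background response}
We start from the single-pair observable of~\cite[Lemma~3.2]{W}. The inequalities below are intermediate steps in that proof, which goes on to replace $Y-Y^2$ by $I/4$. We recall the argument because we need to keep $Y$.

\begin{lemma}[Wilde]\label{lem:moment}
There are a Hermitian $H$ on $AB$ and an effect $Y$ on $B$ such that
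\begin{equation}\label{eq:moment}
 \Tr[\rho H]=\delta(K),\qquad H\le I-Y,\qquad K\,\Av(H^2)\le Y-Y^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $W$ be an effect on $A^KB$ attaining $\delta(K)$, and let $\Av_K$ average all $K$ sites. Put $Y\coloneqq\Av_K(W)$, let $X^i$ be the average of $W$ over all sites but the $i$th, and put $H^i\coloneqq X^i-Y$. Averaging site $i$ first gives $\Av_K(H^iH^j)=0$ for $i\ne j$. Averaging it last gives $\Av_K((W-Y)H^i)=\Av((H^i)^2)$. Expanding $\Av_K((W-Y-\sum_iH^i)^2)\ge0$ therefore yields
\[
 \sum_i\Av((H^i)^2)\le\Av_K(W^2)-Y^2\le Y-Y^2 .
\]
Relabel each site as $A$ and set $H\coloneqq K^{-1}\sum_iH^i$. Then $\Tr[\rho H]$ is the advantage of $W$, the operator $H+Y$ is an average of effects, and $H^2\le K^{-1}\sum_i(H^i)^2$.
\end{proof}

\subsection{A self-consistent reference operator}
By \eqref{eq:moment}, a larger $Y$ permits a larger second moment but lowers the ceiling on $H$. We choose an operator $G$ on $B$ for which these two effects cancel, whatever $Y$ is.

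\begin{proof}[Proof of Theorem~\ref{thm:direct}]
\emph{Reduction to a quadratic problem.}
Put $N\coloneqq I-Y/2$, so that $I\le N^{-1}\le2I$ and $H'\coloneqq N^{-1/2}HN^{-1/2}\le I$. Let $T\coloneqq N^{1/2}H'_+N^{1/2}$, where $H'_+$ is the positive part. Then $H\le T$. Since $(H'_+)^2$ is bounded by both $H'_+$ and $(H')^2$,
\begin{equation}\label{eq:T}
 TN^{-1}T\le T,\qquad T^2\le TN^{-1}T\le HN^{-1}H\le2H^2 .
\end{equation}
For $x=(i,j)$ define $\xi_x\coloneqq\sqrt{r_i}(\langle j|\otimes I_B)T|u_i\rangle$. Equations \eqref{eq:moment} and \eqref{eq:T} give
\begin{gather}
 \delta(K)\le2\Tr[\rho T]-\Tr[\rho\,TN^{-1}T]
 =\sum_x\bigl(2\Real\langle w_x|\xi_x\rangle-\ev{\xi_x}{N^{-1}}\bigr),\label{eq:quadratic}\\
 K\sum_xc_x\kb{\xi_x}=K\Av\Bigl(T\sum_i\kb{u_i}\,T\Bigr)\le2(Y-Y^2).\label{eq:constraint}
\end{gather}
For any $G\ge0$ on $B$, set
\[
 g_x\coloneqq Kc_xG,\qquad F_x\coloneqq(I+g_x)^{-1},\qquad L_x\coloneqq g_x^{1/2}(I+g_x)^{-1}.
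\]
Add to \eqref{eq:quadratic} the number $2\Tr[G(Y-Y^2)]-\sum_x\ev{\xi_x}{g_x}$, which is nonnegative by \eqref{eq:constraint}. Maximizing over each $\xi_x$ then gives
\[
 \delta(K)\le\sum_x\ev{w_x}{(N^{-1}+g_x)^{-1}}+2\Tr[G(Y-Y^2)].
\]
Let $J\coloneqq N^{-1}-I\ge0$, so that $J(I+J)^{-1}=Y/2$. The Woodbury identity and $F_x\le I$ imply
\[
 (N^{-1}+g_x)^{-1}=F_x-F_xJ^{1/2}(I+J^{1/2}F_xJ^{1/2})^{-1}J^{1/2}F_x\le F_x-\tfrac12F_xYF_x .
\]
Consequently,
\begin{equation}\label{eq:before-fixed}
 \delta(K)\le\sum_x\ev{w_x}{F_x}-\tfrac12\Tr\Bigl[Y\sum_xF_x\kb{w_x}F_x\Bigr]+2\Tr[G(Y-Y^2)].
\end{equation}

\emph{The fixed point.}
Consider the continuous map $G\mapsto G_1+G_2$, where
\begin{equation}\label{eq:fixed}
 G_1\coloneqq\tfrac14\sum_xF_x\kb{w_x}F_x,\qquad G_2\coloneqq\tfrac12\sum_xL_x\kb{w_x}L_x .
\end{equation}
It preserves the compact convex set $\{G\ge0:\Tr G\le1\}$. By Brouwer's theorem we may take $G=G_1+G_2$. Now $2\Tr[G_1(Y-Y^2)]\le2\Tr[G_1Y]$, and the latter cancels the negative term in \eqref{eq:before-fixed}. Also $2\Tr[G_2(Y-Y^2)]\le\frac12\Tr G_2$. We are left with
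\begin{equation}\label{eq:after-fixed}
 \delta(K)\le\sum_x\ev{w_x}{F_x+\tfrac14L_x^2}\le\sum_x\ev{w_x}{(I+\tfrac34g_x)^{-1}},
\end{equation}
where the last step is the scalar inequality $(1+\frac54g)(1+\frac34g)\le(1+g)^2$.

\emph{Comparison with the tail operators.}
Since $I=F_y+g_y^{1/2}L_y$,
\[
 \kb{w_y}\le2F_y\kb{w_y}F_y+2Kc_y\,G^{1/2}L_y\kb{w_y}L_yG^{1/2}.
\]
Sum over $y$ with $c_y\le c_x$ and use $G_1,G_2\le G$. This gives $M(c_x)\le8G+4Kc_xG^2$, and hence
\[
 I+\tfrac18Kc_xM(c_x)\le I+g_x+\tfrac12g_x^2\le(I+\tfrac34g_x)^2 .
\]
Taking inverse square roots reverses the order. Substitution into \eqref{eq:after-fixed} proves \eqref{eq:direct}.
\end{proof}

\begin{remark}\label{rem:pairwise}
The proof used only \eqref{eq:moment}. Suppose $\rho=\sum_xp(x)\kb x\otimes\rho^x$ and $\tau_A=\rho_A$, and let $X_1,\ldots,X_K$ be pairwise independent with distribution $p$. As observed in~\cite[proof of Corollary~5.2]{W}, the proof of Lemma~\ref{lem:moment} goes through with conditional expectations given $X_i$ in place of the background averages. Thus \eqref{eq:direct} also bounds $\frac12\E\|K^{-1}\sum_i\rho^{X_i}-\rho_B\|_1$.
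\end{remark}

\section{A converse for convex splitting}\label{sec:converse}
For a state $\alpha$ and $\beta>0$, define the optimal testing cost and two functions of a real threshold:
\begin{align}
 e(\alpha,\beta)&\coloneqq\min_{0\le T\le I}\bigl\{\Tr[(I-T)\alpha]+\Tr[T\beta]\bigr\},\\
 d_{\alpha|\beta}(z)&\coloneqq e(\alpha,2^z\beta)-\Pr\{Z_{\alpha|\beta}-\Lambda<z\},\label{eq:gap}\\
 \ell_{\alpha|\beta}(z)&\coloneqq\E\bigl[2^{Z_{\alpha|\beta}-z}(1+2^{Z_{\alpha|\beta}-z})^{-2}\bigr].
\end{align}
The probability in \eqref{eq:gap} equals $\E[(1+2^{Z_{\alpha|\beta}-z})^{-1}]$, a known lower bound on the cost~\cite{JOPS,CL}. We call $d_{\alpha|\beta}$ the \emph{gap}. The function $\ell_{\alpha|\beta}$ measures the probability near the threshold. Direct integration and the inequality $2^y(1+2^y)^{-2}\le2^{-|y|}$ give
\begin{equation}\label{eq:ell}
 \int_{\mathbb R}\ell_{\alpha|\beta}(z)\,dz=\frac1{\ln2},\qquad\ell_{\alpha|\beta}(z)\le4Q(Z_{\alpha|\beta}).
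\end{equation}

Purify $\rho$ as $\Omega\coloneqq\sum_i\sqrt{r_i}\,|u_i\rangle_{AB}|i\rangle_R$, with $\rho_R>0$. The \emph{complementary pair} is
\begin{equation}\label{eq:dual}
 \rho'\coloneqq\rho_{AR},\qquad\sigma'\coloneqq\tau_A^{-1}\otimes\rho_R .
\end{equation}
The inverse background state also appears in the duality relations for R\'enyi mutual information~\cite{HT}.

\begin{theorem}[Converse bound]\label{thm:converse}
For finite-dimensional states with $\supp\rho_A\subseteq\supp\tau_A$, the ratio $Z_{\rho'|\sigma'}$ has the distribution of $-Z$. For every integer $K\ge1$ and real $z\ge\log K$,
\begin{equation}\label{eq:converse}
 \delta(K)\ge\Pr\{Z-\Lambda\ge z\}-32\,\ell_{\rho|\sigma}(z)-73\,d_{\rho|\sigma}(z)-40\,d_{\rho'|\sigma'}(-z).
\end{equation}
\end{theorem}

The converses in~\cite[Theorem~5]{CG} and~\cite[Section~3.5]{W} lose the square root of the total false-acceptance probability. All losses in \eqref{eq:converse} are linear. We prove the theorem first and bound the gaps afterward.

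\subsection{An optimal test acting on a purification}
Let $\Omega$ purify a state $\alpha$, with a strictly positive marginal $\bar\alpha$ on the purifying system, and put $\Delta\coloneqq2^z\beta\otimes\bar\alpha^{-1}$. By the Schmidt decomposition, measuring $\Delta$ in the state $\Omega$ gives the distribution of $2^{z-Z_{\alpha|\beta}}$.

\begin{lemma}\label{lem:helstrom}
Let $T$ be a projector attaining $e(\alpha,2^z\beta)$, and write $d\coloneqq d_{\alpha|\beta}(z)$ and $\ell\coloneqq\ell_{\alpha|\beta}(z)$. Then
\begin{equation}
 \norm{T\Omega-(I+\Delta)^{-1}\Omega}^2\le d,\qquad2^z\Tr[T\beta]\le2(\ell+d).
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi\coloneqq T\Omega$, $\xi_*\coloneqq(I+\Delta)^{-1}\Omega$, $b\coloneqq2^z\Tr[T\beta]$, and $h\coloneqq\ev\Omega{\Delta(I+\Delta)^{-1}}$. The number $\ev\xi\Delta$ is the trace of $2^zT\beta T$ over the support of $\alpha$, so it is at most $b$. Completing the square,
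\[
 h+d=\norm{\Omega-\xi}^2+b\ge\norm{\Omega-\xi}^2+\ev\xi\Delta=h+\|(I+\Delta)^{1/2}(\xi-\xi_*)\|^2 .
\]
This proves the first claim and gives $\|\Delta^{1/2}(\xi-\xi_*)\|^2\le d$. Moreover $\Omega-\xi_*=\Delta\xi_*$, with $\|\Delta\xi_*\|^2=h-\ell$ and $\|\Delta^{1/2}\xi_*\|^2=\ell$. Therefore
\[
 \norm{\Omega-\xi}^2\ge h-\ell-2|\langle\Delta\xi_*|\xi-\xi_*\rangle|\ge h-\ell-2\sqrt{\ell d},
\]
and $b\le\ell+d+2\sqrt{\ell d}\le2(\ell+d)$.
\end{proof}

\subsection{Combining the site tests}
A test at the signal site disturbs $B$, and the disturbance could make the tests at the other sites fire. We show that its action on $\Omega$ is close to that of a projector on $AR$, which cannot do so.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For $(\rho,\sigma)$ at threshold $z$, with purifying system $R$, we have $\Delta=2^z\tau_A\otimes\rho_B\otimes\rho_R^{-1}$. For $(\rho',\sigma')$ at threshold $-z$, with purifying system $B$, the corresponding operator is $\Delta^{-1}$. This proves the first assertion.

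Let $T$ on $AB$ and $T'$ on $AR$ be optimal projectors for these two problems. Write $d,d'$ for their gaps and $\ell\coloneqq\ell_{\rho|\sigma}(z)$. Set $\eta\coloneqq(I-T)\Omega$, $\eta'\coloneqq T'\Omega$, and $b\coloneqq2^z\Tr[T\sigma]$. Since $(I+\Delta)^{-1}+(I+\Delta^{-1})^{-1}=I$, Lemma~\ref{lem:helstrom} gives
\begin{equation}\label{eq:close}
 \norm{\eta-\eta'}^2\le2(d+d'),\qquad b\le2(\ell+d).
\end{equation}

\emph{The joint test.}
Let $T_i$ be $T$ acting on $A_iB$, and put
\[
 S\coloneqq\sum_{i=1}^KT_i,\qquad W\coloneqq4S(I+S)^{-2}=I-\bigl(2(I+S)^{-1}-I\bigr)^2 .
\]
This is a permutation-invariant effect with $W\le4S$. Hence $\Tr[W\omega^0]\le4b$ and
\begin{equation}\label{eq:adv}
 \delta(K)\ge\Tr[W\omega^1]-4b .
\end{equation}
Place $\Omega,\eta,\eta'$ at site $1$ and tensor them with purifications of $\tau_A$ at the other sites, keeping the same names. Let $J\coloneqq I+T_1$, $S'\coloneqq S-T_1$, and $N\coloneqq J-J(J+S')^{-1}J$. The operator $N$ is the parallel sum of $J$ and $S'$, so $\ev vN$ is the minimum of $\ev{v_1}J+\ev{v_2}{S'}$ over $v_1+v_2=v$. Thus $0\le N\le S'$ and $N\le2I$. Since $J^{-1}=I-T_1/2$,
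\[
 2(I+S)^{-1}-I=I-T_1-\Gamma,\qquad\Gamma\coloneqq2J^{-1}NJ^{-1}=2J^{-1}-2(I+S)^{-1},
\]
and $0\le\Gamma\le2I$. Using $J^{-1}\eta=\eta$ and $J^{-1}\Omega=(\Omega+\eta)/2$, we obtain
\begin{align}
 1-\Tr[W\omega^1]=\norm{\eta-\Gamma\Omega}^2
 &\le\norm\eta^2+\ev\eta\Gamma+3\ev\Omega\Gamma\notag\\
 &\le\norm\eta^2+5\ev\eta N+3\ev\Omega N .\label{eq:miss}
\end{align}

\emph{The other sites.}
Averaging sites $2,\ldots,K$ turns $S'$ into $(K-1)\Av(T)$, a positive operator on $B$. It commutes with the projector $T'$, so
\[
 \ev{\eta'}{S'}\le\ev\Omega{S'}=(K-1)\Tr[T\sigma]\le b .
\]
Hence $\ev\Omega N\le b$, and \eqref{eq:close} gives
\[
 \ev\eta N\le2\ev{\eta'}{S'}+4\norm{\eta-\eta'}^2\le2b+8(d+d').
\]
Insert these bounds and $\norm\eta^2=e(\rho,2^z\sigma)-b$ into \eqref{eq:adv} and \eqref{eq:miss}. The result is
\[
 \delta(K)\ge1-e(\rho,2^z\sigma)-16b-40(d+d').
\]
Equations \eqref{eq:gap} and \eqref{eq:close} now give \eqref{eq:converse}.
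\end{proof}

\subsection{Bounding the gap}
For $n$ copies of a fixed finite-dimensional pair with positive variance,~\cite[Proposition~2.4]{GW} shows that the gap is $O(n^{-1/2})$. That proof uses permutation symmetry, and its constant depends on the dimension and on eigenvalue gaps. We need universal constants and arbitrary pairs. A second fixed-point argument supplies them.

The \emph{testing family} of a state $\alpha$ and $\beta=\sum_xs_x\kb x>0$ has vectors $w_x\coloneqq\alpha^{1/2}|x\rangle$, weights $s_x$, and sign $a=-1$. Its total state is $\alpha$ and its score is $Z_{\alpha|\beta}$.

\begin{lemma}[A tail-operator bound for testing]\label{lem:test}
Let $\lambda$ have density $1/(\pi\sqrt\lambda\,(1+\lambda))$ on $(0,\infty)$. For every real $z$, the testing family satisfies
\begin{equation}\label{eq:test}
 \E\,e\bigl(\alpha,\tfrac\lambda{26}2^z\beta\bigr)\le\Psi(z+1).
\end{equation}
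\end{lemma}
\begin{proof}
Absorb $2^z$ into $\beta$, so that $z=0$. For $G>0$ now set
\[
 g_x\coloneqq G/s_x,\qquad F_x^\lambda\coloneqq g_x(\lambda+g_x)^{-1},\qquad F_x\coloneqq F_x^1,\qquad L_x\coloneqq g_x^{1/4}(I+g_x)^{-1},
\]
and write $P_x\coloneqq\kb{w_x}$. Fix $\zeta>0$. Since $F_x^2+L_x^2\le I$, Brouwer's theorem on the set $\{G\ge\zeta I:\Tr G\le1+\zeta\Tr I\}$ gives a solution of
\[
 G=\zeta I+\sum_x(F_xP_xF_x+L_xP_xL_x).
\]
The identity $I=F_y+g_y^{-1/4}L_y$ implies $P_y\le2F_yP_yF_y+2\sqrt{s_y}\,G^{-1/4}L_yP_yL_yG^{-1/4}$. Summing over $s_y\le s_x$ gives $M(s_x)\le2G+2\sqrt{s_x}\,G^{1/2}$. Thus $I+M(s_x)/(2s_x)\le(I+g_x^{1/2})^2$, and
\begin{equation}\label{eq:test-dom}
 \sum_x\ev{w_x}{(I+g_x^{1/2})^{-1}}\le\Psi(1).
\end{equation}

\emph{A test for each $\lambda$.}
Define $X_\lambda\coloneqq\sum_x|x\rangle\langle w_x|F_x^\lambda$ and
\[
 G_\lambda\coloneqq\sum_xF_x^\lambda P_xF_x^\lambda
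 +\frac1{12}\Bigl(\zeta I+\sum_x\bigl[(F_x-F_x^\lambda)P_x(F_x-F_x^\lambda)+L_xP_xL_x\bigr]\Bigr).
\]
The inequality $\kb{v+v'}\le13\kb v+\frac{13}{12}\kb{v'}$ shows that $G\le13G_\lambda$. Since $X_\lambda^\dagger X_\lambda\le G_\lambda$, the operator $T\coloneqq X_\lambda G_\lambda^{-1}X_\lambda^\dagger$ is an effect. Expanding the squared Hilbert--Schmidt norm of $\alpha^{1/2}X_\lambda G_\lambda^{-1/2}-G_\lambda^{1/2}$ gives the first of the following bounds, and $G_\lambda^{-1}\le13G^{-1}$ gives the second:
\begin{align*}
 \Tr[T\alpha]&\ge2\sum_x\ev{w_x}{F_x^\lambda}-\Tr G_\lambda,\\
 \tfrac\lambda{26}\Tr[T\beta]&=\tfrac\lambda{26}\sum_xs_x\ev{w_x}{F_x^\lambda G_\lambda^{-1}F_x^\lambda}
 \le\tfrac12\sum_x\ev{w_x}{F_x^\lambda(I-F_x^\lambda)} .
\end{align*}
Subtracting,
\begin{equation}\label{eq:test-lambda}
 1-e(\alpha,\tfrac\lambda{26}\beta)\ge
 \sum_x\ev{w_x}{F_x^\lambda+\tfrac12F_x^\lambda(I-F_x^\lambda)-\tfrac1{12}\bigl[(F_x-F_x^\lambda)^2+L_x^2\bigr]}-\tfrac\zeta{12}\Tr I .
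\end{equation}

\emph{Averaging over $\lambda$.}
The operators in each term are functions of $g_x$, so we may compute with a scalar $g>0$. An elementary integral and its derivative in $g$ give
\[
 \bar F\coloneqq\E F^\lambda=\frac{\sqrt g}{1+\sqrt g},\qquad
 v\coloneqq\E[F^\lambda(1-F^\lambda)]=\frac{\sqrt g}{2(1+\sqrt g)^2}.
\]
The variance of $F^\lambda$ is $\bar F(1-\bar F)-v=v$. Furthermore,
\[
 \frac{(F-\bar F)^2}v=\frac{2\sqrt g\,(\sqrt g-1)^2}{(1+g)^2}\le1,\qquad
 \frac{L^2}v=\frac{2(1+\sqrt g)^2}{(1+g)^2}\le4 .
\]
So $\E(F-F^\lambda)^2+L^2\le6v$, and the mean of the function in \eqref{eq:test-lambda} is at least $\bar F=1-(1+\sqrt g)^{-1}$. Apply \eqref{eq:test-dom} and let $\zeta\to0$.
\end{proof}

\begin{corollary}[The size of the gap]\label{cor:gap}
For every finite-dimensional state $\alpha$ and $\beta>0$,
\begin{equation}\label{eq:gap-L1}
 \int_{\mathbb R}d_{\alpha|\beta}(z)\,dz\le C .
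\end{equation}
If $\alpha=\alpha_1\otimes\alpha_2$ and $\beta=\beta_1\otimes\beta_2$, put $q\coloneqq Q(Z_{\alpha_1|\beta_1})+Q(Z_{\alpha_2|\beta_2})$. Then for every $z$,
\begin{equation}\label{eq:gap-sup}
 d_{\alpha|\beta}(z)\le Cq,\qquad e(\alpha,2^z\beta)\le\Pr\{Z_{\alpha|\beta}<z\}+Cq .
\end{equation}
\end{corollary}
\begin{proof}
Write $d\coloneqq d_{\alpha|\beta}$ and $U\coloneqq Z_{\alpha|\beta}$. The variable $\Theta\coloneqq\log(\lambda/26)$ has finite absolute mean and a positive continuous density. Lemma~\ref{lem:test} reads
\begin{equation}\label{eq:gap-avg}
 \E\,d(z+\Theta)\le\Psi(z+1)-\Pr\{U-\Lambda-\Theta<z\}.
\end{equation}
Since $d\ge0$ by Lemma~\ref{lem:helstrom}, the left side integrates to $\int d$. The right side has integral at most $C$ by \eqref{eq:tail-L1} and \eqref{eq:smooth}. This proves \eqref{eq:gap-L1}.

For a product, \eqref{eq:tail-sup} and \eqref{eq:smooth} bound the right side of \eqref{eq:gap-avg} by $Cq$. The density of $\Theta$ is bounded below on $[0,1]$, so $\int_0^1d(z+t)\,dt\le Cq$. The cost is nondecreasing in $z$, whence $d(z)\le d(z+t)+Q(U)$ for $0\le t\le1$. This gives the first bound in \eqref{eq:gap-sup}. The second follows from \eqref{eq:gap} and \eqref{eq:smooth}.
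\end{proof}

\section{The number of positions}\label{sec:laws}
We now combine the two directions. The statements in this section allow separable Hilbert spaces. We prove them here in finite dimensions and pass to the limit in Appendix~\ref{sec:separable}.

\begin{theorem}[One-shot sample size]\label{thm:oneshot}
There is a universal constant $C$ such that, for all states $\rho_{AB}$ and $\tau_A$ with $\supp\rho_A\subseteq\supp\tau_A$, the quantities in \eqref{eq:quantiles} satisfy
\begin{equation}\label{eq:oneshot}
 \int_0^1|\log K_\varepsilon-z_\varepsilon|\,d\varepsilon\le C .
\end{equation}
In particular, with $D\coloneqq D(\rho_{AB}\Vert\tau_A\otimes\rho_B)\in[0,\infty]$,
\begin{equation}\label{eq:mean}
 D-C\le\int_0^1\log K_\varepsilon\,d\varepsilon\le D+C .
\end{equation}
\end{theorem}
\begin{proof}
Put $f(z)\coloneqq\delta(\lfloor2^z\rfloor)$ for $z\ge0$ and $f(z)\coloneqq1$ for $z<0$. For $0<\varepsilon<1$, monotonicity shows that $f(z)>\varepsilon$ exactly when $z<\log K_\varepsilon$. Likewise, $\Pr\{Z>z\}>\varepsilon$ exactly when $z<z_\varepsilon$. By Tonelli's theorem, the left side of \eqref{eq:oneshot} equals
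\begin{equation}\label{eq:area}
 \int_{\mathbb R}|f(z)-\Pr\{Z>z\}|\,dz .
\end{equation}
For $z<0$ the integrand is $\Pr\{Z\le z\}\le2^z\E2^{-Z}\le2^z$. For $z\ge0$ we have $z-1\le\log\lfloor2^z\rfloor\le z$, so Theorems~\ref{thm:direct} and~\ref{thm:converse} give
\[
 \Pr\{Z-\Lambda\ge z\}-32\ell_{\rho|\sigma}(z)-73d_{\rho|\sigma}(z)-40d_{\rho'|\sigma'}(-z)\le f(z)\le\Psi(4-z).
\]
Here $\Psi$ belongs to the covering family, whose score is $-Z$. By \eqref{eq:tail-L1} and \eqref{eq:smooth}, the right side is within $C$ of $\Pr\{Z>z\}$ in $L^1(dz)$. The same holds for the left side by \eqref{eq:smooth}, \eqref{eq:ell}, and \eqref{eq:gap-L1}. This proves \eqref{eq:oneshot}. Finally, $\int_0^1z_\varepsilon\,d\varepsilon=\E Z=D$.
\end{proof}

\begin{theorem}[Two independent parts]\label{thm:product}
Let $\rho=\rho^{(1)}\otimes\rho^{(2)}$ and $\tau=\tau^{(1)}\otimes\tau^{(2)}$, where each pair $(\rho^{(i)},\tau^{(i)})$ obeys the support condition and has log-likelihood ratio $Z_i$. With a universal constant $C$, every integer $K\ge1$ satisfies
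\begin{equation}\label{eq:product}
 |\delta(K)-\Pr\{Z>\log K\}|\le C\bigl(Q(Z_1)+Q(Z_2)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $q\coloneqq Q(Z_1)+Q(Z_2)$, so that $Q(Z)\le q$. The covering family is a product, and Theorem~\ref{thm:direct} and \eqref{eq:tail-sup} give $\delta(K)\le\Pr\{Z>\log K-3\}+Cq$. Removing the shift by $3$ costs at most $4q$.

For the lower bound, use the product of the two purifications. Then \eqref{eq:dual} is also a product pair, with ratios $-Z_1$ and $-Z_2$. Take $z=\log K$ in Theorem~\ref{thm:converse} and apply \eqref{eq:smooth}, \eqref{eq:ell}, and \eqref{eq:gap-sup}.
\end{proof}

\begin{corollary}[Berry--Esseen theorem for convex splitting]\label{cor:be}
Let $\rho=\bigotimes_{k=1}^n\rho^{(k)}$ and $\tau=\bigotimes_{k=1}^n\tau^{(k)}$ obey the support condition. Suppose that the ratios $Z_k$ have finite third absolute moments and that their sum has mean $D_{\rm tot}$ and variance $V_{\rm tot}>0$. Put $\kappa\coloneqq V_{\rm tot}^{-3/2}\sum_k\E|Z_k-\E Z_k|^3$. With a universal constant $C$,
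\begin{equation}\label{eq:be}
 \sup_K\left|\delta(K)-\Phi\!\left(\frac{D_{\rm tot}-\log K}{\sqrt{V_{\rm tot}}}\right)\right|\le C\bigl(\kappa+V_{\rm tot}^{-1/2}\bigr).
\end{equation}
For identical factors and fixed $\varepsilon\in(0,1)$, the expansion \eqref{eq:intro-third} holds.
\end{corollary}
\begin{proof}
We may assume $\kappa\le3^{-3/2}$, since otherwise \eqref{eq:be} is trivial. By Jensen's inequality each $Z_k$ then has variance at most $V_{\rm tot}/3$. We can therefore divide the factors into two groups, each of variance at least $V_{\rm tot}/3$. The classical Berry--Esseen theorem bounds the concentration function of either group by $C(\kappa+V_{\rm tot}^{-1/2})$. It also gives the normal approximation to $\Pr\{Z>\log K\}$ with error $C\kappa$. Now apply Theorem~\ref{thm:product}.

For identical factors the right side of \eqref{eq:be} is $O(n^{-1/2})$. Let $z_n\coloneqq nD+\sqrt{nV}\Phi^{-1}(1-\varepsilon)$, which tends to infinity because $V>0$ forces $D>0$. The normal density is positive, so there is a constant $c$ such that, for large $n$, we have $\delta(K)\le\varepsilon$ whenever $\log K\ge z_n+c$ and $\delta(K)>\varepsilon$ whenever $\log K\le z_n-c$.
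\end{proof}

\section{Rates for private messages and secret keys}\label{sec:rates}
Let $\rho_{XBE}=\sum_xp(x)\kb x\otimes\rho^x_{BE}$ have a finite alphabet and separable quantum systems. It describes a wiretap channel with a fixed input distribution, or a source shared by Alice, Bob, and Eve. For $J\in\{B,E\}$, let $I_J$ and $V_J$ be the mean and variance of the log-likelihood ratio of $\rho_{XJ}$ against $\rho_X\otimes\rho_J$. All its moments are finite~\cite[Appendix~G]{W}.

We use the joint error of~\cite[Theorems~4.2 and~5.1]{W}. It is the normalized trace distance from an ideal output in which Alice and Bob hold the same uniform message or key, in product with Eve's actual marginal. For key distillation this marginal includes the public transcript.

\begin{theorem}[Achievability with a bounded remainder]\label{thm:rate}
Suppose $I_B>I_E$ and $V_B,V_E>0$, and fix $\varepsilon_B,\varepsilon_E>0$ with $\varepsilon_B+\varepsilon_E<1$. For all large $n$ there is a code for $n$ channel uses, and a one-way key protocol for $n$ source copies with $O(n)$ authenticated public bits, having joint error at most $\varepsilon_B+\varepsilon_E$ and $M$ messages or key values, where
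\begin{equation}\label{eq:rate}
 \log M\ge n(I_B-I_E)+\sqrt{nV_B}\,\Phi^{-1}(\varepsilon_B)+\sqrt{nV_E}\,\Phi^{-1}(\varepsilon_E)-O(1).
\end{equation}
\end{theorem}

The bound in~\cite[Theorem~6.1]{W} is smaller by $\log n$ for general outputs. Half of that loss comes from decoding, and in finite dimensions this half can already be removed with the result of~\cite{GW}. The other half comes from covering.

\begin{proof}
We keep Wilde's protocols. They use a random $M$-by-$K$ table of words, each with distribution $p^{\otimes n}$. The entries are independent for the channel code. For the key protocol they are pairwise independent, and the table is announced with $O(n+\log(MK))$ bits. Let $\omega_E^m$ and $\omega_E$ be the averages of Eve's states over row $m$ and over the whole table. By~\cite[Lemma~4.1 and the proofs of Theorems~4.2 and~5.1 and Corollary~5.2]{W}, both tasks are achievable with joint error at most
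\begin{equation}\label{eq:reduction}
 e\bigl(\rho_{XB}^{\otimes n},MK(\rho_X\otimes\rho_B)^{\otimes n}\bigr)+\max_m\tfrac12\E\norm{\omega_E^m-\omega_E}_1 .
\end{equation}

Split the $n$ copies into two nearly equal groups, whose concentration functions are $O(n^{-1/2})$. By \eqref{eq:gap-sup} and the Berry--Esseen theorem, the first term in \eqref{eq:reduction} is at most
\[
 \Phi\!\left(\frac{\log(MK)-nI_B}{\sqrt{nV_B}}\right)+O(n^{-1/2}).
\]
In the second term, compare both states with $\rho_E^{\otimes n}$. By Remark~\ref{rem:pairwise}, the upper bound in Theorem~\ref{thm:product} applies to each of the two distances. Their sum is at most
\[
 \Phi\!\left(\frac{nI_E-\log K}{\sqrt{nV_E}}\right)+\Phi\!\left(\frac{nI_E-\log(MK)}{\sqrt{nV_E}}\right)+O(n^{-1/2}).
\]
Both remainders are uniform in $M$ and $K$. Choose the least $K$, and then the greatest $M$, such that
\[
 \log K\ge nI_E-\sqrt{nV_E}\,\Phi^{-1}(\varepsilon_E)+c,\qquad
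 \log(MK)\le nI_B+\sqrt{nV_B}\,\Phi^{-1}(\varepsilon_B)-c .
\]
Since $I_B>I_E$, rounding costs $O(1)$ bits and the Gaussian term for Eve and the whole table is exponentially small. For a sufficiently large constant $c$ and all large $n$, the two terms of \eqref{eq:reduction} are at most $\varepsilon_B$ and $\varepsilon_E$. Subtracting the two thresholds gives \eqref{eq:rate}.
\end{proof}

\section{Conclusion}
\subsection{Summary}
Under the support condition, the convex-split error as a function of $\log K$ lies within a universal $L^1$ distance of the tail of one classical random variable (Theorem~\ref{thm:oneshot}). When the pair has two independent parts, their concentration functions control the difference at every $K$ (Theorem~\ref{thm:product}). The proofs use no pinching and no symmetry among copies. For tensor powers with positive variance and finite third moment, the bounded remainder known for classical distributions extends to noncommuting and entangled states.

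\subsection{Future directions}
The best constants in \eqref{eq:oneshot} and \eqref{eq:mean} remain open, as does the existence of a limit for the remainder in \eqref{eq:intro-third} when $Z$ is nonlattice. Our converse concerns the convex-split experiment itself. Theorem~\ref{thm:rate} is an achievability statement, and we do not claim that its rates are optimal over all codes.

\appendix
\section{Separable quantum systems}\label{sec:separable}
The definition of $Z$ applies unchanged to density operators on separable spaces. After restriction to the supports, $\sigma=\tau_A\otimes\rho_B$ is injective. Compress $\rho_{AB}$ and $\tau_A$ to increasing finite-dimensional subspaces spanned by eigenvectors of $\tau_A$ and $\rho_B$, and normalize. For a classical--quantum state with finite alphabet, compress and normalize each conditional state instead. For a tensor product, approximate each factor. This gives finite-dimensional pairs $(\rho_k,\tau_k)$ that obey the support condition and converge to $(\rho,\tau)$ in trace norm. Write $\sigma_k\coloneqq\tau_k\otimes(\rho_k)_B$, and let $Z^{[k]}$ be the corresponding ratio.

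At fixed $K$ and $z$, the covering errors and the costs $e(\rho_k,2^z\sigma_k)$ converge, by continuity in trace norm. So do the covering errors of Remark~\ref{rem:pairwise}. We claim that $Z^{[k]}\to Z$ in distribution. With imaginary powers set to zero on kernels,
\[
 \E\,2^{itZ^{[k]}}=\Tr[\rho_k^{1+it}\sigma_k^{-it}].
\]
By the Powers--St\o rmer inequality, $\rho_k^{1/2}\to\rho^{1/2}$ in Hilbert--Schmidt norm. The function $y\mapsto y^{1+2it}$ is Lipschitz on $[0,\infty)$, so $\rho_k^{1/2+it}\to\rho^{1/2+it}$ in the same norm. Hence $\rho_k^{1+it}\to\rho^{1+it}$ in trace norm. Next, $\sigma_k^{-it}\sigma=\sigma_k^{1-it}+\sigma_k^{-it}(\sigma-\sigma_k)$ converges to $\sigma^{1-it}$ in operator norm. Since $\sigma$ has dense range, the contractions $\sigma_k^{-it}$ converge strongly to $\sigma^{-it}$. The characteristic functions therefore converge, which proves the claim.

The integrand of \eqref{eq:area} now converges almost everywhere, and Fatou's lemma extends Theorem~\ref{thm:oneshot}. Tightness and the portmanteau theorem give
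\[
 \limsup_kQ(Z^{[k]})\le Q(Z),\qquad
 \limsup_k|\Pr\{Z^{[k]}>z\}-\Pr\{Z>z\}|\le\Pr\{Z=z\}\le Q(Z),
\]
and likewise for lower tails and for each factor of a product. These inequalities extend Theorem~\ref{thm:product}, its upper bound for pairwise independent tables, and the bound on $e(\rho,2^z\sigma)$ in \eqref{eq:gap-sup}, with $C$ increased by one. Corollary~\ref{cor:be} and Theorem~\ref{thm:rate} use no other finite-dimensional statements.

\end{document}
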